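# Stopping with expectation constraints: when do 3 points suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a one-dimensional diffusion is stopped under a bound on the expected stopping time, then stopped laws with 3 atoms suffice for every payoff. We ask which other processes have this property. We consider continuous processes that are absorbed in finite mean time at the ends of a compact interval and satisfy a two-sided regularity condition, and we allow randomized stopping. Then 3 points suffice if and only if the exit probabilities depend only on the current level, and the expected remaining lifetime at each level is deterministic at the first visit and no larger at later visits. This class contains martingales with path-dependent volatility that have the value function of Brownian motion. On a canonical space, the property persists under conditioning on the past only for diffusions. For a coordinate of a Markov process with mutually equivalent hitting distributions, such as a smooth uniformly elliptic diffusion, either the coordinate is itself a diffusion or no finite number of points suffices.

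## Introduction

Let $(Y_t)_{t\ge0}$ be a continuous real-valued process, adapted to a filtration $(\mathcal F_t)$. For a payoff $f$ and a budget $T\ge0$ consider the problem

$$\text{maximize } E[f(Y_\tau)]\quad\text{subject to } E[\tau]\le T.\tag{0.1}$$

We say that *$n$ points suffice* for $Y$ if, for all $f$ and $T$, nothing is lost by requiring that $Y_\tau$ take at most $n$ values. Ankirchner, Kazi-Tani, Klein and Kruse [2] proved that 3 points suffice for one-dimensional regular diffusions. Their proof describes the attainable laws by the scale function and the speed measure. A process with memory has neither. Is the Markov property really needed?

We answer this for processes that are absorbed in finite mean time at the ends of a compact interval and satisfy the regularity Assumption (R) below. Randomized stopping is allowed. The answer has three parts.

First, the Markov property is not needed, and we identify what replaces it (Theorem 1.2). The process must have a scale function. Moreover, its expected remaining lifetime must be deterministic when a level is visited for the first time, and must not be larger on a return. An example is the martingale

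$$dY_t=\big(1+\varepsilon(1-6U_t(1-U_t))\big)^{-1/2}\,dB_t,\qquad -1<\varepsilon<2,\tag{0.2}$$

where $U_t\in[0,1]$ is the relative position of $Y_t$ between its running minimum and maximum. Here 3 points suffice exactly when $\varepsilon\ge0$, and then the value of (0.1) is that of Brownian motion for every payoff and budget.

Second, the Markov property is needed if the reduction is to remain valid for someone who starts the problem at a later date. On a canonical space, this characterizes diffusions (Theorem 1.3).

Third, for the usual factor models there is nothing between 3 and infinity (Theorem 1.4). For instance, let $Y$ be the first coordinate of a smooth uniformly elliptic diffusion in $\mathbb R^d$. If the drift or the variance of $Y$ depends on the other coordinates, then no finite number of points suffices.

The proofs rest on the fact that stopping times form a lattice. This implies that the constraint always costs one atom: if $n$ points suffice for (0.1), then $n-1$ points suffice when time is penalized instead. For $n=3$ the penalized problems are thus solved by exit times, which is a very rigid condition.

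Expectation constraints in optimal stopping go back to Kennedy [14], who used Lagrange multipliers. A verification theorem is given in [3], and time-consistent solutions are studied in [8]. Bayraktar and Yao [6] prove a dynamic programming principle in a non-Markovian setting. The closest results to ours are [2], which builds on the embedding theorems of [1, 12], and the reduction to randomized threshold rules of Henderson, Hobson and Zeng [11]. Both assume that $Y$ is a diffusion, as does the inverse problem of Hobson and Klimmek [13]. We know of no earlier converse. The sufficiency part of Theorem 1.2 follows the moment argument of [2]. The recognition of a diffusion from two martingales, used in Lemma 1.1, is classical (see Arbib [4]). Fake Brownian motions in the sense of [10] imitate the laws at fixed times, whereas (0.2) imitates the laws attainable with a given mean time.

Section 1 contains the setting and the main results. The characterization is proved in Section 2 and illustrated in Section 3. Section 4 treats the restarted problem and Section 5 treats coordinates of Markov processes. Section 6 passes to the whole real line.

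## 1. Stopping without the Markov property

Let $J=[l,r]$ be a compact interval and $I=(l,r)$. On a filtered probability space satisfying the usual conditions, let $Y$ be a continuous adapted $J$-valued process with $Y_0=y\in I$. We assume that $Y$ is constant after $\zeta=\inf\{t:Y_t\notin I\}$ and that $E[\zeta]<\infty$. For a stopping time $\rho$ write

$$\tau_x(\rho)=\inf\{t\ge\rho:Y_t=x\},\qquad \tau_{a,b}(\rho)=\inf\{t\ge\rho:Y_t\notin(a,b)\}.$$

We omit $\rho$ when it is $0$. The following assumption is in force throughout.

**Assumption (R).** For every stopping time $\rho$, almost surely:

- **(R1)** on $\{\rho<\zeta\}$, the path takes values above and below $Y_\rho$ in every interval $(\rho,\rho+\varepsilon)$;
- **(R2)** for $l\le a<b\le r$, we have $0<P[Y_{\tau_{a,b}(\rho)}=b\mid\mathcal F_\rho]<1$ on $\{a<Y_\rho<b\}$.

Condition (R1) is the two-way crossing property of Bender [7]. Both conditions hold if a continuous strictly increasing function of $Y$ is a martingale with no interval of constancy before $\zeta$. In particular they hold for regular diffusions. We say that $Y$ *is a diffusion* if there is a regular diffusion $(P^x)_{x\in J}$, absorbed at $l$ and $r$, such that $Y_{\rho+\cdot}$ has conditional law $P^{Y_\rho}$ given $\mathcal F_\rho$ for every finite stopping time $\rho$.

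Let $\mathcal T$ be the set of randomized stopping times bounded by $\zeta$. These are the measurable maps on $\Omega\times[0,1]$, with Lebesgue measure on the second factor, whose sections are stopping times bounded by $\zeta$. Let

$$\mathcal A(T)=\{\operatorname{Law}(Y_\tau):\tau\in\mathcal T,\ E[\tau]\le T\},$$

and let $\mathcal A_n(T)$ consist of those members that are carried by at most $n$ points. Formally, *$n$ points suffice* if $\int f\,d\mu$ has the same supremum over $\mathcal A_n(T)$ as over $\mathcal A(T)$, for every continuous $f$ and every $T\ge0$. By Lemma 2.1 below, the same then holds for bounded Borel $f$.

The exit probability and the expected remaining lifetime are the right-continuous processes

$$\Pi_t=P[Y_\zeta=r\mid\mathcal F_t],\qquad R_t=E[\zeta\mid\mathcal F_t]-t\wedge\zeta .$$

Their averages at the first visit to $x\in J$ are

$$s(x)=P[Y_\zeta=r\mid\tau_x<\infty],\qquad u(x)=E[\zeta-\tau_x\mid\tau_x<\infty].$$

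A diffusion satisfies $\Pi=s(Y)$ and $R=u(Y)$. The next lemma, proved in the appendix, contains a converse.

**Lemma 1.1.** *The functions $s$ and $u$ are continuous. Suppose that for every $x\in I$ and every stopping time $\rho$,*

$$\Pi_\rho=s(x)\quad\text{and}\quad R_\rho\le u(x)\qquad\text{a.s. on }\{Y_\rho=x\}.\tag{1.1}$$

*Then $s$ is strictly increasing, $\Pi=s(Y)$ and $R\le u(Y)$. If in addition $R_{\tau_x(t)}=u(x)$ a.s. on $\{\tau_x(t)<\infty\}$ for all rational $t\ge0$ and all $x$ in a dense subset of $I$, then $Y$ is a diffusion.*

Our first result is the characterization.

**Theorem 1.2.** *The following are equivalent.*

(a) *3 points suffice for $Y$.*

(b) *Almost surely, $\Pi_t=s(Y_t)$ and $R_t\le u(Y_t)$ for all $t\ge0$.*

(c) *With $q=u(y)-u$, for every $T\ge0$ the set $\mathcal A(T)$ consists of the probability measures $\mu$ on $J$ with $\int s\,d\mu=s(y)$ and $\int q\,d\mu\le T$.*

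*Two points never suffice.*

Since $u(x)$ is the mean of $R_{\tau_x}$ given $\tau_x<\infty$, condition (b) forces

$$R_{\tau_x}=u(x)\quad\text{a.s. on }\{\tau_x<\infty\}.\tag{1.2}$$

Condition (c) says that a description of $\mathcal A(T)$ by two moments, as used in [2], is the only possible reason for 3 points to suffice.

For the second result we assume that the space is *canonical*. By this we mean that $\Omega$ is Polish, and that $(\mathcal F_t)$ is the usual augmentation of a filtration $(\mathcal F^0_t)$ of countably generated Borel sub-$\sigma$-fields to which $Y$ is adapted. Let $P^{t,\omega}$ be a regular conditional probability given $\mathcal F_t^0$. The *process restarted at $(t,\omega)$* is $(Y_{t+h})_{h\ge0}$ under $P^{t,\omega}$, with the usual augmentation of $(\mathcal F^0_{t+h})_{h\ge0}$.

**Theorem 1.3.** *On a canonical space, $Y$ is a diffusion if and only if 3 points suffice for $Y$ and, for every rational $t>0$ and almost every $\omega\in\{t<\zeta\}$, for the process restarted at $(t,\omega)$.*

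For the third result, let $X=(Y,Z)$ be a Hunt process on $J\times S$, where $S$ is a locally compact separable metric space. We assume that $X$ is stopped at $\zeta$, that $Y$ is continuous and satisfies (R) under every $P^\xi$, and that $\sup_\xi E^\xi[\zeta]<\infty$. We work under $P=P^{\xi_0}$ with $\xi_0=(y,z_0)$, and stopping times may use all of $X$. The factor $Z$ is assumed to mix in the following sense.

**Assumption (M).** For each $x\in I$ there is a probability measure $\lambda_x$ on $S$ with the following property. If $x$ is an endpoint of $(a,b)\subset J$ and $\xi\in(a,b)\times S$, then the law of $Z_{\tau_{a,b}}$ under $P^\xi[\,\cdot\mid Y_{\tau_{a,b}}=x]$ is equivalent to $\lambda_x$.

**Theorem 1.4.** *In this setting, either $Y$ is a diffusion and 3 points suffice, or there is no $n$ for which $n$ points suffice.*

**Remark 1.5.** For continuous $f$, randomization does not change the value of (0.1); see the appendix. So if $n$ points suffice among ordinary stopping times, as in [2], then they suffice in our sense. All our necessary conditions therefore apply to that formulation too.

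## 2. From the constraint to a penalty

For $\tau\in\mathcal T$ put $\kappa(\tau)=(\operatorname{Law}(Y_\tau),E[\tau])$, and let $\mathcal K=\kappa(\mathcal T)$. We use the compactness theorem of Baxter and Chacon [5] (see also [15]). It states that $\mathcal T$ is compact for the topology generated by the maps $\tau\mapsto E[G_\tau]$, where $G$ is any continuous process with $E[\sup_{t\le\zeta}|G_t|]<\infty$. Hence $\mathcal K$ and $\mathcal A(T)$ are compact. They are convex because we may randomize.

**Lemma 2.1.** *$n$ points suffice if and only if, for every $T$, all extreme points of $\mathcal A(T)$ lie in $\mathcal A_n(T)$. In that case the two suprema also agree for bounded Borel payoffs.*

*Proof.* If $n$ points suffice, then $\mathcal A(T)$ is the closed convex hull of the closed set $\mathcal A_n(T)$, by the Hahn–Banach theorem. By Milman's theorem, $\mathcal A_n(T)$ contains the extreme points. Conversely, by Choquet's theorem each $\mu\in\mathcal A(T)$ is a mixture of extreme points, and the mixture formula extends from continuous to bounded Borel functions. See [17] for both theorems. ∎

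**Lemma 2.2.** *If $\tau\in\mathcal T$ and $Y_\tau\in[a,b]\subset J$ a.s., then $a\le y\le b$ and $\tau\le\tau_{a,b}$. In particular, if $Y_\tau\in\{a,b\}$ a.s., then $\tau=\tau_{a,b}$.*

*Proof.* Passing to sections, we may assume that $\tau$ is not randomized. Let $b<b'<r$. On $\{\tau_{b'}\le\tau\}$, by (R2), the path is absorbed at $r$ without returning to $b$ with positive conditional probability. This would force $Y_\tau>b$. Hence $\tau<\tau_{b'}$ a.s. for all such $b'$. It follows that $y\le b$ and that $Y\le b$ on $[0,\tau]$. Now (R1) gives $\tau\le\tau_b$, which is trivial if $b=r$. The argument for $a$ is symmetric. ∎

**Lemma 2.3.** *Let $\mathcal G$ be a face of $\mathcal K$ on which the time coordinate is constant. If $\kappa(\sigma)$ and $\kappa(\tau)$ belong to $\mathcal G$, then $\sigma=\tau$ a.s.*

*Proof.* We have $\kappa(\sigma\wedge\tau)+\kappa(\sigma\vee\tau)=\kappa(\sigma)+\kappa(\tau)$. As $\mathcal G$ is a face, it contains $\kappa(\sigma\wedge\tau)$ and $\kappa(\sigma\vee\tau)$. Thus $E[\sigma\wedge\tau]=E[\sigma\vee\tau]$. ∎

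Let $F\subset J$ be finite with $\min F\le y\le\max F$, and let $\mathcal T_F=\{\tau\in\mathcal T:Y_\tau\in F\text{ a.s.}\}$. Then $\mathcal K_F=\kappa(\mathcal T_F)$ is a nonempty, compact, finite-dimensional face of $\mathcal K$. For $f\in\mathbb R^F$ we consider the *penalized problem*

$$\Phi_F(f)=\max_{\tau\in\mathcal T_F}E[f(Y_\tau)-\tau].\tag{2.1}$$

We say that $\tau$ *charges* $x$ if $P[Y_\tau=x]>0$. We will use three facts about (2.1).

* Almost every section of a maximizer is a maximizer.
* *Stability.* If $f_j\to f$ and $\tau_j$ is a maximizer for $f_j$, then every limit point of $(\kappa(\tau_j))$ comes from a maximizer for $f$. This follows from compactness.
* For a dense set of $f$ the maximizer is unique. Indeed, $\Phi_F$ is convex and the stopped law of a maximizer is a subgradient. At a point of differentiability all maximizers therefore have the same stopped law, hence the same mean, and Lemma 2.3 applies.

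**Proposition 2.4.** *If $n\ge2$ points suffice, then every problem (2.1) has a maximizer that charges at most $n-1$ points.*

*Proof.* By stability we may assume that the maximizer $\tau^*$ is unique. Let $\kappa(\tau^*)=(\mu^*,t^*)$, and suppose that $\mu^*$ has $k\ge n$ atoms. Shrink $F$ to the set of these atoms. By Lemma 2.2, $\min F<y<\max F$. Choose $z\in(\min F,\max F)\setminus F$ and put $F'=F\cup\{z\}$.

By (R2), some element of $\mathcal T_{F'}$ charges $z$. Mixing it with $\tau^*$ shows that the slice

$$\mathcal S_p=\{(\mu,t)\in\mathcal K_{F'}:\mu(\{z\})=p\}$$

is nonempty for small $p>0$, and contains points tending to $(\mu^*,t^*)$ as $p\downarrow0$. Let $(\mu_p,t_p)$ be an extreme point of the set of maximizers of $\int_Ff\,d\mu-t$ over $\mathcal S_p$. By compactness and the uniqueness of $\tau^*$, we have $\mu_p\to\mu^*$. Fix $p>0$ so small that $\mu_p$ has $k+1$ atoms. We show that $\mu_p$ is extreme in $\mathcal A(t_p)$, which contradicts Lemma 2.1.

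Let $\mathcal G$ be the face of $\mathcal K_{F'}$ that contains $(\mu_p,t_p)$ in its relative interior. Since this point is extreme in the hyperplane section $\mathcal S_p$, we have $\dim\mathcal G\le1$. Suppose that $\mu_p=\frac12(\mu'+\mu'')$, where $(\mu',t'),(\mu'',t'')\in\mathcal K$ and $t',t''\le t_p$. Both pairs lie in $\mathcal K_{F'}$, and their midpoint lies in $\mathcal S_p$. The maximality of $(\mu_p,t_p)$ gives $t'=t''=t_p$, so both pairs lie in $\mathcal G$. If they were distinct, $\mathcal G$ would be a segment with constant time coordinate. Lemma 2.3 excludes this. ∎

*Proof of Theorem 1.2.* The last assertion follows from Proposition 2.4 with $F=\{l,r\}$, because $\mathcal T_F=\{\zeta\}$ and $\zeta$ charges both points.

(a) ⇒ (b). Fix $x\in I$ and $\beta\in\mathbb R$. Let $F=\{l,x,r\}$, let $f=\beta s-u$ on $F$, and let $V=\beta\Pi-R$. Then $V_t-t\wedge\zeta$ is a uniformly integrable martingale and $V_\zeta=f(Y_\zeta)$. Hence, for $\tau\in\mathcal T_F$,

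$$E[f(Y_\tau)-\tau]=E[V_0]+E[f(x)-V_\tau;\,Y_\tau=x].\tag{2.2}$$

By Lemma 2.2, the only elements of $\mathcal T_F$ that charge at most two points are $\zeta$ and $\tau_x\wedge\zeta$. For both, the last term of (2.2) vanishes, by the definition of $s$ and $u$. By Proposition 2.4 this term is therefore nonpositive for all $\tau\in\mathcal T_F$.

Given a stopping time $\rho$, choose $\tau=\rho$ on $\{Y_\rho=x,\ V_\rho<f(x)\}$ and $\tau=\zeta$ elsewhere. We obtain

$$\beta\,(\Pi_\rho-s(x))\ge R_\rho-u(x)\quad\text{a.s. on }\{Y_\rho=x\}.$$

Letting $\beta$ range over the integers gives (1.1). Now apply Lemma 1.1.

(b) ⇒ (c). We have $u(y)=E[\zeta]$. For $\tau\in\mathcal T$, optional stopping gives $E[s(Y_\tau)]=s(y)$ and

$$E[\tau]=u(y)-E[R_\tau]\ge E[q(Y_\tau)].\tag{2.3}$$

This proves one inclusion. By (1.2), equality holds in (2.3) for $\tau=\tau_{a,b}$ with $a\le y\le b$.

The function $s$ is strictly increasing by Lemma 1.1. Every $\mu$ with $\int s\,d\mu=s(y)$ is a mixture of laws that satisfy the same equation and have at most two atoms. This is the decomposition behind Hall's embedding, see [16]. These laws are the laws of $Y_{\tau_{a,b}}$. Drawing $(a,b)$ at random thus embeds $\mu$ with mean time $\int q\,d\mu$.

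(c) ⇒ (a). This is the argument of [2, 21]. If the support of $\mu\in\mathcal A(T)$ has at least four points, split $J$ into four Borel sets of positive measure. Some nonzero linear combination $g$ of their indicators satisfies $\int g\,d\mu=\int gs\,d\mu=\int gq\,d\mu=0$. Then $(1\pm\varepsilon g)\mu\in\mathcal A(T)$ for small $\varepsilon$, so $\mu$ is not extreme. Apply Lemma 2.1. ∎

## 3. Processes that imitate a diffusion

In this section $J=[-1,1]$ and $y=0$. Let $W$ be a Brownian motion stopped on leaving $I$, with running minimum $m$ and running maximum $M$. All processes below are stopped together with $W$.

Let $A$ be a continuous, adapted, strictly increasing, integrable clock with $A_0=0$, and put $Y=W\circ A^{-1}$ with the time-changed filtration. Then $Y$ is a martingale that satisfies (R). Suppose that $Q$ is a bounded continuous process with $Q_0=0$, and that $q$ is a continuous function, such that

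$$Q-A\text{ is a martingale},\qquad Q_t=q(W_t)\ \text{ whenever }W_t\in\{m_t,M_t\}.\tag{3.1}$$

Let $\ell$ be the chord of $q$ over $J$. Then $R=\ell(Y)-Q\circ A^{-1}$, and hence $u=\ell-q$. By Theorem 1.2, *3 points suffice for $Y$ if and only if $Q\ge q(W)$*. In that case $\mathcal A(T)$ is the set of centered laws on $J$ with $\int q\,d\mu\le T$.

**Example 3.1.** For $t>0$ let $U=(W-m)/(M-m)$ and

$$H=h(W,m,M),\qquad h(x,m,M)=\frac{(x-m)^2(M-x)^2}{(M-m)^2},$$

and set $H_0=0$. The derivative $\partial_Mh$ vanishes at $x=M$, and $\partial_mh$ vanishes at $x=m$. The derivative $\partial_xh$ is bounded, and

$$\tfrac12\partial_x^2h(W,m,M)=1-6U(1-U)=:\psi(U)\in[-\tfrac12,1].$$

Itô's formula on $[\delta,t]$, followed by $\delta\downarrow0$, shows that $H_t-\int_0^t\psi(U_v)\,dv$ is a martingale. For $-1<\varepsilon<2$ we therefore obtain (3.1) with

$$A_t=\int_0^t(1+\varepsilon\psi(U_v))\,dv,\qquad Q=W^2+\varepsilon H,\qquad q(x)=x^2.$$

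The resulting process $Y$ solves (0.2) up to absorption. It is a diffusion only for $\varepsilon=0$, since otherwise $R\ne u(Y)$.

For every $\varepsilon$, the exit times $\tau_{a,b}$ have the Brownian exit laws and the Brownian means. For $\varepsilon\geq0$, all the sets $\mathcal A(T)$ are those of Brownian motion and 3 points suffice. For $\varepsilon<0$, 3 points do not suffice.

The triple formed by $Y$ and its running extremes is Markov. So the case $\varepsilon>0$ also shows that Theorem 1.4 needs a mixing assumption.

For a diffusion in natural scale, $q$ is convex. In the larger class, convexity is replaced by star-shapedness.

**Proposition 3.2.** *If $Y$ is a martingale for which 3 points suffice, then the function $q$ of Theorem 1.2 has $q(x)/x$ nondecreasing on $J\setminus\{0\}$. Conversely, let $q_0$ be continuous with $q_0(0)=0$ and $q_0(x)/x$ nondecreasing, and let $\varepsilon>0$. Then there is a martingale $Y$ for which 3 points suffice and $\mathcal A(T)$ is the set of centered laws with $\int(q_0(x)+\varepsilon x^2)\,\mu(dx)\le T$, for all $T$.*

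*Proof.* For a continuous function vanishing at $0$, monotonicity of $q(x)/x$ is equivalent to the following property: on every interval $[a,b]$ with $a<0<b$, the function lies below its chord. In one direction, compare with the convex broken line through the points of the graph at $a$, $0$ and $b$. In the other, evaluate at $0$, and let $a$ or $b$ tend to $0$.

Suppose 3 points suffice, and let $a<0\le x<b$. Equality in (2.3) for exit times gives

$$E[q(Y_{\tau_{a,x}})]=E[\tau_{a,x}]\le E[\tau_{a,b}]=E[q(Y_{\tau_{a,b}})].$$

Subtracting the chord of $q$ over $[a,b]$ shows that $q(x)$ lies below it. The case $x<0$ is symmetric.

For the converse, let $\ell_t$ be the affine function that agrees with $q_0$ at $m_t$ and $M_t$. Put $Q^0_t=\ell_t(W_t)$ and $Q_0^0=0$. The process $Q^0$ is bounded and continuous. It satisfies $Q^0\ge q_0(W)$, with equality at the running extremes.

The chord property also gives $q_0\ge\ell_t$ outside $(m_t,M_t)$. For $t'>t>0$ it follows that $\ell_{t'}\ge\ell_t$ at $m_{t'}$ and $M_{t'}$, and so $Q^0_{t'}\ge\ell_t(W_{t'})$. Thus $Q^0$ is a submartingale. Let $A^0$ be its continuous compensator. Then (3.1) holds with $A_t=A_t^0+\varepsilon t$, $Q=Q^0+\varepsilon W^2$ and $q(x)=q_0(x)+\varepsilon x^2$, and we have $Q\ge q(W)$. ∎

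For $q_0(x)=|x|\min(|x|,\frac12)$ the function $q$ is not convex. So 3 points may suffice even though the sets $\mathcal A(T)$ are not those of any diffusion.

**Example 3.3.** Let $Y_t=W_{\Theta t}$, where $\Theta$ is uniform on $\{1,2\}$, independent of $W$, and known at time $0$. Then $R_0=1/\Theta$ is not constant, so 3 points do not suffice. But 6 points do, namely 3 for each value of $\Theta$. Thus intermediate numbers occur in the general setting.

## 4. Restarting the problem

Applied after time $t$, Theorem 1.2 says that the expected lifetime at the next visit to a level is already known at time $t$. It could still decrease from one visit to the next. We show that the total decrease is at most the time spent near that level.

*Proof of Theorem 1.3.* A continuous martingale remains a martingale after time $t$ under $P^{t,\omega}$, for almost every $\omega$ (see [20, Theorem 1.2.10]). Under either hypothesis of the theorem, $s(Y)$ is a martingale with no interval of constancy before $\zeta$. Hence almost every restarted process satisfies the assumptions of Section 1.

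If $Y$ is a diffusion, then $u(Y_t)+t\wedge\zeta$ is a martingale as well. The restarted processes then satisfy condition (b) of Theorem 1.2, so 3 points suffice for them.

Assume conversely that 3 points suffice for $Y$ and for the restarted processes. Then $\Pi=s(Y)$ and $R\le u(Y)$. For rational $t>0$ and $c\in I$ define on $\{t<\zeta\}$ the $\mathcal F_t$-measurable variable

$$u_t(c)(\omega)=E^{t,\omega}[\zeta-\tau_c(t)\mid\tau_c(t)<\infty].$$

By (1.2) for the restarted process, $\zeta-\tau_c(t)-u_t(c)$ has $P^{t,\omega}$-integral zero over $\Gamma\cap\{\tau_c(t)<\infty\}$, for every $\Gamma\in\mathcal F^0_{\tau_c(t)+}$. Integrating in $\omega$ gives

$$R_{\tau_c(t)}=u_t(c)\quad\text{a.s. on }\{\tau_c(t)<\infty\}.\tag{4.1}$$

Fix $l<a<x<b<r$ and put $\pi=(s(x)-s(a))/(s(b)-s(a))$. We draw two consequences from (4.1), for rational times $0<t<t'$. The first is

$$u_t(a)=u_{t'}(a)\ \text{ and }\ u_t(b)=u_{t'}(b)\qquad\text{on }\{t'<\tau_{a,b}(t)\}.\tag{4.2}$$

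Indeed, on this event $\tau_a(t)=\tau_a(t')$, so the first equality holds whenever this time is finite. By (R2), it is finite with positive conditional probability given $\mathcal F_{t'}$. As both sides are $\mathcal F_{t'}$-measurable, the equality holds a.s. on the whole event. The same applies to $b$.

The second consequence is

$$u_t(x)\ge(1-\pi)u_t(a)+\pi u_t(b)\qquad\text{on }\{a<Y_t<b\}.\tag{4.3}$$

On $\{\tau_x(t)<\tau_{a,b}(t)\}$ this follows from (4.1) and optional stopping of the supermartingale $R$ between these two times. That event has positive conditional probability given $\mathcal F_t$, and both sides of (4.3) are $\mathcal F_t$-measurable.

Now define $\rho_1=\tau_x$, $e_k=\tau_{a,b}(\rho_k)$ and $\rho_{k+1}=\tau_x(e_k)$. Put $\delta_k=E[e_k-\rho_k\mid\mathcal F_{\rho_k}]$ on $\{\rho_k<\infty\}$, and $\delta_k=0$ otherwise. On $\{\rho_k<\infty\}$, by (4.2), $u_t(a)$ and $u_t(b)$ take values $\alpha_k$ and $\beta_k$ that are the same for all rational $t\in(\rho_k,e_k)$. These values are $\mathcal F_{\rho_k}$-measurable because the filtration is right-continuous.

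By (4.1), $R_{e_k}$ equals $\alpha_k$ or $\beta_k$ according to the exit point. Therefore $R_{\rho_k}=\delta_k+(1-\pi)\alpha_k+\pi\beta_k$, and (4.3) becomes

$$u_t(x)\ge R_{\rho_k}-\delta_k\qquad\text{for all rational }t\in(\rho_k,e_k).\tag{4.4}$$

Taking $t$ after the last visit to $x$ before $e_k$, we get $R_{\rho_{k+1}}\ge R_{\rho_k}-\delta_k$ on $\{\rho_{k+1}<\infty\}$. Moreover, $R_{\rho_1}=u(x)$ on $\{\rho_1<\infty\}$.

Let $t\ge0$ be rational with $\tau_x(t)<\infty$. Then either $t\in(\rho_k,e_k)$ for some $k$, or $\tau_x(t)=\rho_k$ for some $k$. In both cases

$$u(x)-\sum_k\delta_k\le R_{\tau_x(t)}\le u(x).$$

Consequently,

$$E\big[\,|u(x)-R_{\tau_x(t)}|;\ \tau_x(t)<\infty\big]\le E\Big[\sum_k\delta_k\Big]\le E\Big[\int_0^\zeta 1_{(a,b)}(Y_v)\,dv\Big].$$

Let $a\uparrow x$ and $b\downarrow x$. The right-hand side tends to the expected time spent at $x$. Since $E[\zeta]<\infty$, this is zero for all but countably many $x$. Lemma 1.1 now shows that $Y$ is a diffusion. ∎

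## 5. Coordinates of Markov processes

We work in the setting of Theorem 1.4. The idea is that if the value of a penalized problem depends on $Z$ at some level, then this level can be made an additional atom without destroying the existing ones.

Let $F\ni l,r$ be finite and $f\in\mathbb R^F$. With $D_F$ the first entry time of $Y$ into $F$, problem (2.1) is the Markovian stopping problem with unit running cost and reward $\xi\mapsto E^\xi[f(Y_{D_F})-D_F]$. This reward is bounded and Borel, and it is finely continuous by (R1). The running cost can be absorbed into the bounded function $\xi\mapsto E^\xi[\zeta]$.

For such rewards the value function $V$ is bounded, nearly Borel and finely continuous, and along the process it gives the Snell envelope (see [19, Chapter 3] and [9]). Thus $V(c,\cdot)\ge f(c)$ for $c\in F$, the process $V(X_t)-t\wedge\zeta$ is a right-continuous supermartingale, and for stopping times $\rho\le\zeta$,

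$$E[V(X_\rho)-\rho]=\max\{E[f(Y_\tau)-\tau]:\tau\in\mathcal T_F,\ \tau\ge\rho\}.\tag{5.1}$$

The maximum is attained by compactness. Let

$$\Sigma=\{(c,z):c\in F,\ V(c,z)=f(c)\},$$

and let $D$ be the entry time of $X$ into $\Sigma$. Every maximizer of (2.1) stops in $\Sigma$, and $X_D\in\Sigma$ by right-continuity. The supermartingale property then shows that $D$ is a maximizer.

An *arrival* at $x\in I$ is a stopping time $\tau_x(\rho)$ with $Y_\rho\ne x$. By (M) and the strong Markov property, the law of $Z$ at a finite arrival is absolutely continuous with respect to $\lambda_x$. By (R1), on $\{Y_\rho=x\}$ the arrivals $\tau_x(\tau_{x+\varepsilon}(\rho))$ decrease to $\rho$ as $\varepsilon\downarrow0$. Hence, for every stopping time $\rho$,

$$V(x,\cdot)\ge w\ \ \lambda_x\text{-a.e.}\quad\Longrightarrow\quad V(X_\rho)\ge w\ \text{ a.s. on }\{Y_\rho=x\},\tag{5.2}$$

and likewise with both inequalities reversed.

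Call $(F,f)$ *full* if $\{l,r\}\subset F\subset J\setminus\{y\}$ and every maximizer of (2.1) charges every point of $F$. For fixed $F$ this is an open condition on $f$, by stability.

**Lemma 5.1.** *Let $(F,f)$ be full with a unique maximizer, and let $x\in I\setminus(F\cup\{y\})$. If $V(x,\cdot)$ is not $\lambda_x$-a.e. constant, then $f$ has an extension to $F'=F\cup\{x\}$ that is full.*

*Proof.* Let $w$ be the $\lambda_x$-essential infimum of $V(x,\cdot)$, and let $f_\theta$ extend $f$ by $f_\theta(x)=\theta$. Let $D'\le D$ be the entry time of $X$ into

$$\Sigma'=\{(c,z):c\in F',\ V(c,z)\le f_w(c)\}.$$

*Step 1. For $c\in F'\cap I$ and $\lambda_c(B)>0$ we have $P[\tau_c\le D',\,Z_{\tau_c}\in B]>0$. For $c\in\{l,r\}$ we have $P[\tau_c\le D']>0$.*

By symmetry consider $c>y$. We use induction along the points of $F'$ to the right of $y$. For the first one, apply (M) and (R2) to the interval between the two neighbors of $y$ in $F'$.

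Suppose that the claim holds at $c<r$, and let $c^+$ be the next point of $F'$. The set $B_c=\{z:V(c,z)>f_w(c)\}$ has positive $\lambda_c$-measure. For $c=x$ this is the hypothesis. For $c\in F$ it holds because $D$ charges $r$, so that $X_{\tau_c}\notin\Sigma$ with positive probability.

On $\{\tau_c\le D',\,Z_{\tau_c}\in B_c\}$ we have $D'>\tau_c$, by right-continuity of $V(X)$. By (R1) it follows that $P[\tau_{c+\varepsilon}<D']>0$ for some $\varepsilon\in(0,c^+-c)$. Now apply the strong Markov property at $\tau_{c+\varepsilon}$, together with (M) and (R2) for the interval $(c,c^+)$.

*Step 2. For every $c\in F$ we have $P[D'=D,\ Y_D=c]>0$.*

For $c\in\{l,r\}$ this is Step 1. Otherwise choose $\varepsilon$ such that $c$ is the only point of $F'\cup\{y\}$ in $[c-\varepsilon,c+\varepsilon]$, and put

$$B=\{z:P^{(c,z)}[D<\tau_{c-\varepsilon,c+\varepsilon}]>0\}.$$

Every visit to $c$ lies between one of countably many successive arrivals at $c$ and the next exit from $(c-\varepsilon,c+\varepsilon)$. Since $D$ charges $c$, we get $\lambda_c(B)>0$. Over this interval $\Sigma'$ and $\Sigma$ coincide. The claim follows from Step 1 and the strong Markov property at $\tau_c$.

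*Step 3. Every maximizer $\sigma$ for $(F',f_w)$ charges every point of $F$.*

We may assume that $\sigma$ is not randomized. By (5.2), $f_w(Y_\sigma)\le V(X_\sigma)$. Hence

$$\Phi_F(f)\le E[f_w(Y_\sigma)-\sigma]\le E[V(X_\sigma)-\sigma]\le V(\xi_0)=\Phi_F(f).$$

Equality in the middle gives $X_\sigma\in\Sigma'$, so $\sigma\ge D'$. Equality on the right and (5.1) give a maximizer for $(F,f)$ that is at least $\sigma$. By uniqueness, $\sigma\le D$. Now apply Step 2.

*Step 4.* By stability, the conclusion of Step 3 persists for $f_\theta$ with $\theta>w$ close to $w$. By Step 1, the event $\{\tau_x\le D,\ V(X_{\tau_x})<\theta\}$ has positive probability. Let $\tau=\tau_x$ on this event and $\tau=D$ elsewhere. Then

$$E[f_\theta(Y_\tau)-\tau]>E[V(X_\tau)-\tau]\ge E[V(X_D)-D]=\Phi_F(f).$$

So every maximizer for $(F',f_\theta)$ also charges $x$. ∎

*Proof of Theorem 1.4.* If $Y$ is a diffusion, then 3 points suffice by Theorem 1.2. Suppose conversely that $n$ points suffice. By Proposition 2.4, every full pair has $|F|\le n-1$. Every pair with $F=\{l,r\}$ is full and has the unique maximizer $\zeta$. Choose a full pair with $|F|$ maximal. After a small change of $f$, its maximizer is unique.

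By Lemma 5.1 and (5.2), for each $x\in I\setminus(F\cup\{y\})$ there is a number $w(x)$ such that $V(X_\rho)=w(x)$ a.s. on $\{Y_\rho=x\}$, for all stopping times $\rho$. This extends to every $c\in I$. Indeed, choose $x_j\downarrow c$ outside $F\cup\{y\}$. On $\{Y_\rho=c\}$ we have $\tau_{x_j}(\rho)\downarrow\rho$ by (R1), so $V(X_\rho)=\lim_jw(x_j)=:w(c)$.

Suppose that there is a point $c\in F\cap I$. Taking $\rho=D$ gives $w(c)=f(c)$. Taking $\rho=\tau_c$ then gives $D\le\tau_c$. So $D$ does not charge the endpoint of $J$ beyond $c$, a contradiction.

Thus $F=\{l,r\}$, and the preceding argument applies to every $f$ on this set. For $f(l)=0$ and $f(r)=\beta$ we have $V(X)=\beta\Pi-R$. Taking $\beta=0$ and $\beta=1$ shows that $R_\rho$ and $\Pi_\rho$ are constant on $\{Y_\rho=c\}$, with constants that do not depend on $\rho$. These constants must be $u(c)$ and $s(c)$. By Lemma 1.1, $Y$ is a diffusion. ∎

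**Corollary 5.2.** *Let $dX_t=\alpha(X_t)\,dt+\gamma(X_t)\,dB_t$ in $\mathbb R^d$, $d\ge2$. Assume that $\alpha$ and $\gamma$ are bounded with bounded derivatives of all orders, and that $\gamma\gamma^\top$ is uniformly elliptic. Let $Y$ be the first coordinate, and stop $X$ when $Y$ leaves $I$. If $\alpha_1$ and $(\gamma\gamma^\top)_{11}$ depend only on the first coordinate in $I\times\mathbb R^{d-1}$, then 3 points suffice for $Y$. Otherwise no finite number of points suffices.*

*Proof.* Assumption (R) follows from Girsanov's theorem and a time change. The bound on $E^\xi[\zeta]$ follows by applying Itô's formula to $e^{KY}$ with $K$ large.

In a smooth bounded domain the exit law has a strictly positive density with respect to surface measure. Exhaust a slab $(a,b)\times\mathbb R^{d-1}$ by such domains, with boundaries that contain growing parts of the two hyperplanes. This gives (M), with $\lambda_x$ equivalent to Lebesgue measure.

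If the two coefficients depend only on the first coordinate, then $Y$ solves a one-dimensional equation and is a diffusion. Conversely, suppose that $Y$ is a diffusion. The smooth functions $P^\xi[Y_\zeta=r]$ and $E^\xi[\zeta]$ then equal $s(\xi_1)$ and $u(\xi_1)$, because $X$ visits every open subset of the slab with positive probability. Hence

$$\tfrac12(\gamma\gamma^\top)_{11}s''+\alpha_1s'=0,\qquad \tfrac12(\gamma\gamma^\top)_{11}u''+\alpha_1u'=-1.$$

The first equation shows that $s'$ has no zero, and the second then shows that $s''u'-s'u''\ne0$. Solving the system expresses both coefficients as functions of $\xi_1$. Now apply Theorem 1.4. ∎

## 6. Processes on the real line

Let $Y$ be a continuous adapted process on $\mathbb R$ with $Y_0=y$. Assume that for all $l<y<r$ the process $Y^{l,r}$ stopped at $\tau_{l,r}$ satisfies the assumptions of Section 1. In (0.1) we now admit bounded continuous payoffs and all randomized stopping times with $E[\tau]\le T$. We also assume that for all $l<y<r$,

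$$E[\tau]<\infty\ \text{ and }\ Y_\tau\in[l,r]\text{ a.s.}\quad\Longrightarrow\quad\tau\le\tau_{l,r}\text{ a.s.}\tag{6.1}$$

This holds, for example, for local martingales with bounded volatility, since $Y_{\cdot\wedge\tau}$ is then bounded in $L^2$ and (R1) applies. The following proposition transfers our results to this setting.

**Proposition 6.1.** *Under these assumptions, $n$ points suffice for $Y$ if and only if they suffice for every $Y^{l,r}$.*

*Proof.* If $E[\tau]\le T$, then $E[f(Y_{\tau\wedge\tau_{l,r}})]\to E[f(Y_\tau)]$ as $[l,r]$ increases to $\mathbb R$. This proves the "if" part.

Conversely, let $f$ be continuous on $[l,r]$, and let $v$ be the value of (0.1) for $Y^{l,r}$. Extend $f$ continuously by constants, and put $g=\operatorname{dist}(\cdot,[l,r])\wedge1$. For each $j$ there is $\tau_j$ with $E[\tau_j]\le T$, such that $Y_{\tau_j}$ takes at most $n$ values and

$$E[(f-jg)(Y_{\tau_j})]\ge v-1/j.$$

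The $\tau_j$ are tight. By the Baxter–Chacon theorem, along a subnet the laws of $Y_{\tau_j}$ converge to the law of $Y_\tau$ for some $\tau$ with $E[\tau]\le T$. Then $Y_\tau$ takes at most $n$ values, $E[g(Y_\tau)]=0$ and $E[f(Y_\tau)]\ge v$. By (6.1), $\tau$ is admissible for $Y^{l,r}$. ∎

## A. Proof of auxiliary results

*Proof of Lemma 1.1.* By continuity of the paths and (R1), the maps $x\mapsto\tau_x\wedge\zeta$ and $x\mapsto1_{\{\tau_x<\infty\}}$ are a.s. continuous at each fixed $x\in J$. By (R2), $P[\tau_x<\infty]>0$. Dominated convergence shows that $s$ and $u$ are continuous. We have $s(l)=0$, $s(r)=1$ and $u(l)=u(r)=0$, so (1.1) holds trivially at the endpoints.

Assume (1.1) and let $l<x<b\le r$. Optional stopping of $\Pi$ between $\tau_x$ and $\tau_{l,b}(\tau_x)$ gives $s(x)=p\,s(b)$, where $0<p<1$ by (R2). The case $b=r$ gives $s(x)>0$. Hence $s$ is strictly increasing.

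Let $G_j\ni l,r$ be increasing finite sets with dense union. For rational $t$, the times $\rho_j=\min_{x\in G_j}\tau_x(t)$ decrease to $t$ by (R1). Apply (1.1) at $\rho_j$ and use right-continuity. This gives $\Pi=s(Y)$ and $R\le u(Y)$. Under the additional hypothesis, choose the interior points of $G_j$ in the given dense set. The same argument then gives $R=u(Y)$.

In the latter case put $N=s(Y)$ and $\phi=-u\circ s^{-1}$. Both $N$ and $\phi(N_t)-t\wedge\zeta$ are martingales. Optional stopping between $\tau_x$ and $\tau_{a,b}(\tau_x)$, for $a<x<b$, shows that $\phi$ is strictly convex. By the Itô–Tanaka formula,

$$t=\tfrac12\int_{(0,1)}L_t^z(N)\,\phi''(dz),\qquad t<\zeta,$$

where $L^z$ denotes local time at $z$. Write $N=B_{\langle N\rangle}$ with a Brownian motion $B$. The display says that, up to absorption, $\langle N\rangle$ is the inverse of the clock $\frac12\int L^z(B)\,\phi''(dz)$. This is the time-change construction of a regular diffusion in natural scale [18, Section V.47].

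The same argument applies after any finite stopping time $\rho$, with the same $\phi$ and with a Brownian motion whose increments are independent of $\mathcal F_\rho$. Hence $N$ is a diffusion, and so is $Y$. ∎

*Proof of Remark 1.5.* Each $\mathcal F_\varepsilon$ with $\varepsilon>0$ is atomless. Indeed, on an atom the path would be a deterministic continuous function on $[0,\varepsilon]$. On a short initial interval this function would attain its maximum or its minimum before the right endpoint, contradicting (R1).

The case $T=0$ is trivial, so let $T>0$ and $\tau\in\mathcal T$ with $E[\tau]\le T$. The vector $(E[f(Y_\tau)],E[\tau])$ is a finite convex combination of the corresponding vectors of sections $\tau_i$. Mix in a small multiple of the stopping time $0$, so that the constraint becomes strict. Then replace each $\tau_i$ by $\tau_i\vee(\varepsilon\wedge\zeta)$ with $\varepsilon$ small. The constraint still holds, and the payoff changes arbitrarily little.

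By Lyapunov's convexity theorem, there is an $\mathcal F_\varepsilon$-measurable partition such that using $\tau_i$ on its $i$-th set reproduces the convex combination exactly. This defines an ordinary stopping time. ∎
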